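\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{Linear approach to conformal flatness of statistical manifold and to sequential estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two principal results of Kumon, Takemura and Takeuchi (2011): the curvature criterion for conformal flatness of a statistical manifold, and the covariance minimization theorem derived from it.
The criterion is read off from one linear differential equation, without computing how any curvature changes under a conformal transformation.
The covariance theorem is proved directly.
The scores of a totally exponential umbilic family lie in a fixed space of dimension $m+1$, so the maximum likelihood estimator is a ratio of linear statistics, and its covariance follows by differentiating Wald's identity.
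This argument needs neither the criterion nor the general asymptotic expansion of sequential estimators, and it removes the hypothesis of constant curvature.
\end{abstract}

\section{Introduction}

In a curved exponential family, an efficient estimator based on a fixed number of observations misses the Cram\'er-Rao bound by a second-order term.
Part of this loss can be avoided by letting the data decide when to stop.
Takeuchi and Akahira (1988) established this for a scalar parameter.
Okamoto, Amari and Takeuchi (1991) treated vector parameters, and expressed the second-order covariance through the conformal transformation which a stopping rule induces on the model.

Kumon, Takemura and Takeuchi (2011), referred to below as KTT, asked when the whole loss can be removed.
Their Theorem 3.1 characterizes conformal flatness by dual Weyl-Schouten tensors.
Their final result, Theorem 6.1, says that in a totally exponential umbilic family of constant curvature, a suitable gauge and parametrization make the maximum likelihood estimator attain the bound up to $O(K^{-2})$, where $K$ is the scale of the sample size.
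They obtain the gauge and the parametrization from the flatness criterion, and substitute them into the expansion of Okamoto, Amari and Takeuchi.
We prove both theorems here.

The criterion is a form of the theorem of Weyl (1921) on projective flatness; see Kurose (1994) for statistical manifolds.
One known proof integrates a nonlinear equation for the logarithmic gradient of the gauge (KTT; see Kayo (2026) for a recent extension).
The shortest that we know uses the linear connection of Cartan (1924), as in Bailey, Eastwood and Gover (1994) and Burstall and Rawnsley (2007).
We borrow that connection, in the form of an untwisted matrix, and shorten the argument around it.
The product rule replaces the transformation law of the curvature and the invariance of the Weyl tensor.
A single uncontracted Bianchi identity yields both the symmetry and the Codazzi property of the Ricci tensor.
No density bundle or decomposition of tensors is needed.

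For the covariance theorem we take a different route.
We write down the gauge, the parametrization and the estimator explicitly, and compute three moments.
No differential equation has to be solved for the gauge, and no asymptotic expansion is quoted.
Linear stopping rules go back, for full exponential families, at least to Winkler and Franz (1979), and Stefanov (1995) used stopping times to turn certain curved families into full ones.
The closest work is Kumon, Takemura and Takeuchi (2014, Theorem 3.3), which identifies umbilicity alone as the condition for a model to become exponential under an exactly attained stopping rule.
What we add is the fixed linear space that makes this explicit, and an elementary treatment of the overshoot to the order $O(K^{-2})$.

Standard facts used without proof are called propositions, and are collected in Section 2.
Section 3 proves the flatness criterion.
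Section 4 describes umbilic families, and Section 5 proves the covariance theorem.
Section 6 contains examples, and Section 7 some closing remarks.

\section{Preliminaries}

Let $M$ be a statistical manifold with coordinates $\theta^1,\dots,\theta^m$ and metric $g_{ij}$.
We take $m\ge2$ throughout, as is implicit in KTT, whose tensors contain the factor $1/(m-1)$.
Repeated indices are summed.
The symbols $\nabla$, $\Gamma$, $R$ without the superscript $(1)$ refer to the mixture connection, that is, the $(-1)$-connection.
Thus $\Gamma_{ij}^k=\Gamma_{ji}^k$ and
\begin{align*}
R_{ijk}{}^l=\partial_i\Gamma_{jk}^l-\partial_j\Gamma_{ik}^l
+\Gamma_{ip}^l\Gamma_{jk}^p-\Gamma_{jp}^l\Gamma_{ik}^p,\qquad
R_{jk}=R_{ljk}{}^l .
\end{align*}
The conformal transformation with gauge function $\nu>0$ is given by
\begin{align}\label{eq:conf}
\bar g_{ij}=\nu g_{ij},\qquad
\bar\Gamma_{ij}^k=\Gamma_{ij}^k+\delta_i^ks_j+\delta_j^ks_i,\qquad
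s_i=\partial_i\log\nu ,
\end{align}
and the new exponential connection is the $\bar g$-dual of $\bar\nabla$.
Dual connections are flat simultaneously (Amari (1985)).
We call $M$ \textit{conformally $m(e)$-flat} if near each point some gauge makes $\bar\nabla$ flat.
Gauges and coordinates are local, as they are in the proofs of KTT; Section 6.1 shows that they cannot be required to be global.

We use the linear case of the Frobenius theorem.

\begin{proposition}\label{prop:frob}
Let $A$ be a square matrix of smooth $1$-forms.
The equation $dY=YA$ has an invertible solution near each point if and only if $dA+A\wedge A=0$.
In particular, a torsion-free connection is flat if and only if it has local affine coordinates, that is, coordinates whose covariant Hessians vanish.
\end{proposition}

Next let $X(t)$ be a right-continuous process in $\mathbb R^n$ with stationary independent increments and $X(0)=0$, in discrete or continuous time.
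Suppose that its laws form a full regular minimally represented (f.r.m.) exponential family $M_e$, with log likelihood $\theta^ix_i-\psi(\theta)t$ and expectation parameter $\eta_i=\partial\psi/\partial\theta^i$.
A curved exponential family $M_c$ is given by a smooth imbedding $\theta(u)$ of a connected domain of $\mathbb R^m$. We allow $m=n$.
With $\partial_a=\partial/\partial u^a$, we write
\begin{align*}
&\ell(u)=\theta^i(u)x_i-\psi(\theta(u))t,\qquad
B_a^i=\partial_a\theta^i,\qquad B_{ai}=\partial_a\eta_i,\\
&g_{ab}=B_a^iB_{bi},\qquad
\Gamma_{abc}=(\partial_aB_{bi})B_c^i,\qquad
\Gamma^{(1)}_{abc}=(\partial_aB_b^i)B_{ci}.
\end{align*}
The family is \textit{totally $e$-umbilic} if the normal part of $\partial_aB_b^i$ is proportional to the metric:
\begin{align}\label{eq:umb}
\partial_aB_b^i=\Gamma_{ab}^{(1)c}B_c^i+g_{ab}H^i .
\end{align}

From sequential analysis we need Wald's identities (see e.g.\ K\"uchler and S\o rensen (1997)).

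\begin{proposition}\label{prop:wald}
Let $\tau$ be a stopping time with finite mean under $P_u$ and $P_{u'}$.
Then $E_u[X(\tau)]=\eta(u)E_u[\tau]$, and on the $\sigma$-field of events up to time $\tau$ the density $dP_{u'}/dP_u$ is $\exp\{\ell(u')-\ell(u)\}$ evaluated at $(t,x)=(\tau,X(\tau))$.
\end{proposition}

\section{Conformal flatness of statistical manifold}

We recall the tensors of KTT.

\begin{definition}
The $(-1)$-Weyl-Schouten tensors are
\begin{align*}
&W_{ijk}{}^l=R_{ijk}{}^l-\frac{\delta_i^lR_{jk}-\delta_j^lR_{ik}}{m-1},\\
&W_{ijk}=\frac{\nabla_iR_{jk}-\nabla_jR_{ik}}{m-1},\qquad
W_{ij}=R_{ij}-R_{ji}.
\end{align*}
\end{definition}

For a tensor $Q_{ij}$, not assumed symmetric, consider the linear equation
\begin{align}\label{eq:lin}
\nabla_i\partial_jy+Q_{ij}y=0 .
\end{align}
Solutions $y^0,\dots,y^m$ form a \textit{fundamental system} if the matrix $Y$ with rows $(y^\alpha,\partial_1y^\alpha,\dots,\partial_my^\alpha)$ is invertible.
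As in classical projective differential geometry, flat coordinates are ratios of solutions.

\begin{lemma}\label{lem:ratio}
Functions $h^1,\dots,h^m$ are local affine coordinates of $\bar\nabla$ if and only if $(1,h^1,\dots,h^m)/\nu$ is a fundamental system of (\ref{eq:lin}) for some $Q$.
\end{lemma}

\begin{proof}
The function $r=1/\nu$ solves (\ref{eq:lin}) for exactly one $Q$.
For this $Q$ and any function $h$, the product rule and (\ref{eq:conf}) give
\begin{align*}
\nabla_i\partial_j(rh)+Q_{ij}rh
=r(\nabla_i\partial_jh-s_i\partial_jh-s_j\partial_ih)
=r\,\bar\nabla_i\partial_jh .
\end{align*}
Row operations give $\det Y=r^{m+1}\det(\partial_jh^k)$.
\end{proof}

\begin{theorem}[Theorem 3.1 of KTT]\label{thm:flat}
For $m\ge3$, conformal $m(e)$-flatness of $M$ is equivalent to $W_{ijk}{}^l=0$.
For $m=2$, it is equivalent to $W_{ijk}=0$ and $W_{ij}=0$.
\end{theorem}

\begin{proof}
The members of a fundamental system have no common zero, so after renumbering and a change of sign, $y^0>0$ near a given point.
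By Lemma \ref{lem:ratio}, $M$ is therefore conformally $m(e)$-flat exactly when (\ref{eq:lin}) locally has a fundamental system for some $Q$.
Such a system is the same as an invertible solution of
\begin{align*}
dY=YA,\qquad
A=\begin{pmatrix}0&-Q_{ik}\\ \delta_i^l&\Gamma_{ik}^l\end{pmatrix}d\theta^i ,
\end{align*}
where the rows of $A$ are labelled $(0,l)$ and the columns $(0,k)$.
By Proposition \ref{prop:frob}, the condition is the vanishing of
\begin{align*}
F=dA+A\wedge A=\frac12
\begin{pmatrix}
Q_{ji}-Q_{ij}&\nabla_jQ_{ik}-\nabla_iQ_{jk}\\
0&R_{ijk}{}^l-\delta_i^lQ_{jk}+\delta_j^lQ_{ik}
\end{pmatrix}d\theta^i\wedge d\theta^j .
\end{align*}
The contraction of the lower right block over $i$ and $l$ is $R_{jk}-(m-1)Q_{jk}$.
Hence we must take $Q_{jk}=R_{jk}/(m-1)$, and the three blocks become $-W_{ij}/(m-1)$, $-W_{ijk}$ and $W_{ijk}{}^l$.
So $M$ is conformally $m(e)$-flat if and only if all three tensors vanish.
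It remains to discard the redundant conditions.

When $m=2$, the identity $W_{ljk}{}^l=0$ reads $W_{12k}{}^1=W_{21k}{}^2=0$, so $W_{ijk}{}^l$ always vanishes.

When $m\ge3$ and $W_{ijk}{}^l=0$, only the top row $F^0$ of $F$ can be nonzero.
Differentiating the definition of $F$ gives $dF=F\wedge A-A\wedge F$, and row $l$ of this identity is
\begin{align*}
d\theta^l\wedge F^0=0,\qquad l=1,\dots,m.
\end{align*}
Choosing $l$ different from $i$ and $j$ shows that the coefficient of $d\theta^i\wedge d\theta^j$ in $F^0$ is zero.
Thus $W_{ij}=0$ and $W_{ijk}=0$.
\end{proof}

We note that every solution of (\ref{eq:lin}) on a connected set is a constant linear combination of a fundamental system, because its row $w=(y,\partial y)$ satisfies $d(wY^{-1})=0$.

\section{Linear structure of curved exponential family}

We work in the space of linear forms $S=c^0t+c^ix_i$, and write
\begin{align*}
S(t)=c^0t+c^iX_i(t),\qquad
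\langle S\rangle_u=E_u[S(1)]=c^0+c^i\eta_i(u).
\end{align*}
Let $(S,S')_u$ denote the covariance of $S(1)$ and $S'(1)$.
The scores $\partial_a\ell=B_a^i(x_i-\eta_it)$ are independent linear forms of mean zero, and for fixed $S$ we have
\begin{align}\label{eq:cov}
\partial_a\langle S\rangle_u=c^iB_{ai}=(S,\partial_a\ell)_u,\qquad
(\partial_a\ell,\partial_b\ell)_u=g_{ab}.
\end{align}
When $M_c$ is totally $e$-umbilic, (\ref{eq:umb}) gives
\begin{align}\label{eq:hess}
\partial_a\partial_b\ell=\Gamma_{ab}^{(1)c}\partial_c\ell-g_{ab}J,\qquad
J=t-H^i(x_i-\eta_it),\qquad \langle J\rangle_u=1 .
\end{align}
Hence $V=\mathrm{span}\{\partial_1\ell,\dots,\partial_m\ell,J\}$ has dimension $m+1$, and the scores are a basis of its subspace of forms with mean zero at $u$.
The first step below adapts the classical proof that an umbilic submanifold of Euclidean space lies in an $(m+1)$-plane.

\begin{theorem}\label{thm:V}
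A totally $e$-umbilic family $M_c$ has the following properties.
\begin{quote}
(i)\ The space $V$ does not depend on $u$.

(ii)\ Let $S^0,\dots,S^m$ be a basis of $V$, and put
\begin{align}\label{eq:gauge}
y^\alpha=\langle S^\alpha\rangle_u,\qquad \nu=1/y^0,\qquad \bar u^a=y^a/y^0 .
\end{align}
Near any point where $y^0>0$, the $\bar u^a$ are coordinates, and in these coordinates
\begin{align}\label{eq:score}
\partial_a\ell=\bar g_{ab}Z^b,\qquad Z^b=S^b-\bar u^bS^0,\qquad \bar g_{ab}=\nu g_{ab}.
\end{align}

(iii)\ If $S^0(t)>0$ and the ratios $S^a(t)/S^0(t)$ are the coordinates of a point $\hat u$ of this neighborhood, then $\hat u$ is the unique maximum likelihood estimate in $M_c$ at time $t$.
\end{quote}
\end{theorem}

\begin{proof}
We begin with (i).
By (\ref{eq:hess}) the derivatives of the scores lie in $V$, and
$\partial_c\partial_a\partial_b\ell\equiv-g_{ab}\partial_cJ$ modulo $V$.
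Symmetry in $a$ and $c$ gives $g_{ab}\partial_cJ\equiv g_{cb}\partial_aJ$, and contraction with $g^{ab}$ gives $(m-1)\partial_cJ\equiv0$.
Along any path, the basis $(\partial_a\ell,J)$ thus satisfies a homogeneous linear differential equation, so its span is constant.

For (ii), the $Z^a$ are $m$ independent elements of $V$ with mean zero at $u$.
Hence $Z^a=C^{ab}\partial_b\ell$ with an invertible matrix $C$, and (\ref{eq:cov}) gives
\begin{align*}
y^0\partial_c\bar u^a=\partial_cy^a-\bar u^a\partial_cy^0
=(Z^a,\partial_c\ell)_u=C^{ab}g_{bc}.
\end{align*}
So the Jacobian of $\bar u$ is invertible.
In the coordinates $\bar u$, the same formula reads $C^{ab}=y^0g^{ab}$, which is (\ref{eq:score}).

In (iii), evaluation at the data is a positive multiple of $\langle\cdot\rangle_{\hat u}$ on the basis $S^\alpha$, and hence on $V$.
The form $\ell(u)-\ell(\hat u)$ belongs to $V$, since its derivatives do.
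Its mean at $\hat u$ is minus a Kullback-Leibler divergence, and so is negative for $u\ne\hat u$.
\end{proof}

Every point $u_0$ is covered by (ii), since we may take $S^0=J(u_0)$.

The construction agrees with that of Section 3.
At a fixed point $u$, the linear functional $S\mapsto\nabla_a\partial_b\langle S\rangle_u=c^i(\partial_aB_{bi}-\Gamma_{ab}^dB_{di})$ vanishes on the scores, by the definition of $\Gamma_{abc}$.
On $V$ it is therefore a multiple $-Q_{ab}\langle S\rangle_u$ of the mean.
So the $y^\alpha$ are a fundamental system of (\ref{eq:lin}), and $\bar u$ is affine for $\bar\nabla$ by Lemma \ref{lem:ratio}.
In the next section this remark serves only to recognize the particular gauges listed by KTT.

\section{Sequential estimation in umbilic family}

Fix a relatively compact neighborhood $U_0$ in a chart $\bar u$ of $M_c$.
The estimator $\hat{\bar u}$ is the coordinate vector of the maximum likelihood estimate at time $\tau$ when that estimate exists and lies in $U_0$.
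Otherwise it is given any value in $\bar u(U_0)$.
No bias correction is applied.

For a gauge $\nu(\eta)$ on $M_e$ and $K\to\infty$, we consider stopping times $\tau\ge1$ such that, for $u\in U_0$,
\begin{align}\label{eq:rule}
\tau=K\nu\big(X(\tau)/\tau\big)+\varepsilon,\qquad
E_u[\tau]=K\nu(u),\qquad
\|\varepsilon\|_p=O(1).
\end{align}
Here $p>6$ is fixed, $\|\cdot\|_p$ is the norm of $L^p(P_u)$, and all bounds are locally uniform in $u$.
These are the rules postulated in Section 6 of KTT, with their bounded correction $c(\hat u)$ absorbed into $\varepsilon$, and with the regularity made explicit in two places.
We require $\tau\ge1$, which is automatic in discrete time.
We also read their condition $\varepsilon=O_p(1)$ as a bound on a moment.
Section 6.3 shows that the theorem would be false with a bound in probability only.

Following KTT, a family with $n=m+1$ is a \textit{dual quadric hypersurface} if its unit normal has components
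\begin{align}\label{eq:quad}
B_\kappa^i=k_0(\theta^i-\theta_0^i),\qquad B_{\kappa i}=l_0(\eta_i-\eta_i^0),
\end{align}
where $\theta_0,\eta^0$ are constant and $k_0,l_0$ are nonzero constants.
The next result is Theorem 6.1 of KTT without its assumption of constant curvature.

\begin{theorem}\label{thm:main}
Let $M_c$ be totally $e$-umbilic.
Near any point of $M_c$ there are a gauge $\nu$ on $M_e$ and coordinates $\bar u$ on $M_c$ such that every rule (\ref{eq:rule}) gives
\begin{align}\label{eq:main}
E_u\big[K\nu\,(\hat{\bar u}^a-\bar u^a)(\hat{\bar u}^b-\bar u^b)\big]=g^{ab}+O(K^{-2}),
\end{align}
where $g^{ab}$ is the inverse Fisher metric in the coordinates $\bar u$.
One may take any pair (\ref{eq:gauge}), with the gauge extended to $M_e$ by $\nu(\eta)=1/|c^0+c^i\eta_i|$, where $S^0=c^0t+c^ix_i$.
These pairs include the following, whenever the indicated $\bar u^a$ are coordinates.
\begin{quote}
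(i)\ For a f.r.m.\ exponential family, $\nu=1/|c^0+c^i\eta_i|$ and $\bar u^a=\nu(d^a+D^{ai}\eta_i)$ with constant coefficients.

(ii)\ For a dual quadric hypersurface, any gauge on $M_c$ with $\nabla_as_b-s_as_b=k_0l_0g_{ab}$, and $\bar u^a=\nu D^{ai}(\eta_i-\eta_i^0)$ with constant $D^{ai}$.
\end{quote}
\end{theorem}

\begin{proof}
Use the coordinates $\bar u$. Write $Z^a$ for $Z^a(\tau)$, and let $\rho=S^0(\tau)-K$ be the overshoot.

We first show that
\begin{align}\label{eq:size}
\|\rho\|_6=O(1),\qquad \|Z^a\|_6=O(K^{1/2}).
\end{align}
Let $N$ be a linear form with mean zero at $u$.
Since $\psi$ is smooth, there is a constant $C$ such that $\exp\{\pm\lambda N(t)-C\lambda^2t\}$ are supermartingales for all small $\lambda>0$.
By optional stopping, the positive part $G$ of $\lambda|N(\tau)|-C\lambda^2\tau$ satisfies
\begin{align}\label{eq:mart}
|N(\tau)|\le C\lambda\tau+G/\lambda,\qquad E_u[e^G]\le3 .
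\end{align}
For $N=S^0-y^0t$ and a small fixed $\lambda$, this gives
$|S^0(\tau)-y^0\tau|\le y^0\tau/2+G/\lambda$.
Hence $S^0(\tau)/\tau$ and the negative part of $S^0(\tau)$ have bounded moments of every order.
The first equation of (\ref{eq:rule}) reads $|S^0(\tau)|-K=\varepsilon|S^0(\tau)|/\tau$, so $\|\rho\|_6=O(1)$ by H\"older's inequality.
Then $y^0\tau/2\le K+\rho+G/\lambda$ gives $\|\tau\|_6=O(K)$.
Applying (\ref{eq:mart}) to the form $Z^a$ with $\lambda=K^{-1/2}$ yields the rest of (\ref{eq:size}).

We next compute three moments exactly.
Proposition \ref{prop:wald} and $E_u[\tau]=K/y^0$ give $E_u[Z^a]=0$ and $E_u[\rho]=0$ for all $u\in U_0$.
Put $\partial^b=\bar g^{bc}\partial_c$, so that $\partial^bZ^a=-\bar g^{ab}(K+\rho)$ and $\partial^b\rho=0$.
By (\ref{eq:score}), differentiation of an identity $E_u[\Phi]=0$ gives the Bartlett-type identity
$E_u[\Phi Z^b]=-E_u[\partial^b\Phi]$.
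Taking $\Phi=Z^a$, $\rho$ and $\rho Z^a$ in turn, we obtain
\begin{align}\label{eq:mom}
E_u[Z^aZ^b]=K\bar g^{ab},\qquad
E_u[\rho Z^a]=0,\qquad
E_u[\rho Z^aZ^b]=\bar g^{ab}E_u[\rho^2].
\end{align}
To justify the differentiations, note that $\Psi=\partial_c\Phi+\Phi\,\partial_c\ell$ is continuous in $u$ and at most cubic in $(\rho,Z)$.
Its second moment is locally bounded by (\ref{eq:size}).
So $E_u[\Psi]$ is continuous, by truncation and Scheff\'e's lemma, and $E_u[\Phi]$ is its indefinite integral in $\bar u^c$, by Fubini's theorem.

Now put $z=Z/K$, $q=\rho/K$ and $\Delta=\hat{\bar u}-\bar u$.
When $(z,q)$ lies in a small fixed neighborhood of the origin, Theorem \ref{thm:V} (iii) gives $\Delta=z/(1+q)$.
Outside that neighborhood $\Delta$ is bounded, and every monomial of degree at most three in $(z,q)$ is bounded by a multiple of $|z|^6+q^6$.
In both cases
\begin{align*}
\big|\Delta^a\Delta^b-z^az^b(1-2q)\big|\le C'\big(|z|^2q^2+|z|^6+q^6\big).
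\end{align*}
The right side has expectation $O(K^{-3})$ by (\ref{eq:size}).
By (\ref{eq:mom}), $E_u[z^az^b]=\bar g^{ab}/K$ and $E_u[z^az^bq]=O(K^{-3})$.
Therefore $E_u[\Delta^a\Delta^b]=g^{ab}/(K\nu)+O(K^{-3})$, which is (\ref{eq:main}).

Finally we identify the two special cases.
In (i) we have $n=m$, so (\ref{eq:umb}) holds with $H=0$, and $V$ consists of all linear forms.
In (ii), differentiating $B_b^iB_{\kappa i}=0$ and $B_{bi}B_\kappa^i=0$ and using (\ref{eq:quad}) gives
\begin{align*}
(\partial_aB_b^i)B_{\kappa i}=-l_0g_{ab},\qquad
(\partial_aB_{bi})B_\kappa^i=-k_0g_{ab}.
\end{align*}
The first relation is umbilicity.
Since $B_a^i(\eta_i-\eta_i^0)=0$, we have $\partial_a\ell=B_a^i(x_i-\eta_i^0t)$, so $V$ is spanned by the forms $x_i-\eta_i^0t$.
By the end of Section 4, the functions $\eta_i-\eta_i^0$ are a fundamental system of (\ref{eq:lin}).
Contracting their equations with $B_\kappa^i$ and using the second relation gives $Q_{ab}=k_0l_0g_{ab}$.
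The equation in (ii) says that $1/\nu$ solves (\ref{eq:lin}) with this $Q$.
Hence $1/\nu=c^i(\eta_i-\eta_i^0)$ with constant $c^i$.
In both cases, then, $1/\nu$ and $\bar u^a/\nu$ are locally the means of elements of $V$.
These elements are independent because the $\bar u^a$ are coordinates, so the pair has the form (\ref{eq:gauge}).
\end{proof}

\section{Examples}

On a level hypersurface of $\psi$ where $\eta\ne0$, we have $B_b^i\eta_i=0$, and hence $(\partial_aB_b^i)\eta_i=-g_{ab}$.
Such a family is totally $e$-umbilic, with $V=\mathrm{span}\{x_1,\dots,x_{m+1}\}$.
Its conformal flatness is due to Uohashi, Ohara and Fujii (2000).
The models of Sections 6.1 and 6.2 are of this kind.

\subsection{von Mises-Fisher and hyperboloid models}

With the concentration fixed, both models have $\eta=r^\dagger\xi$, where $r^\dagger$ is constant and $\xi$ ranges over the unit sphere or the unit hyperboloid.
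On $\xi_{m+1}>0$, the choice $S^0=x_{m+1}/r^\dagger$, $S^a=x_a$ gives
\begin{align*}
\nu=\frac1{\xi_{m+1}},\qquad
\bar u^a=r^\dagger\frac{\xi_a}{\xi_{m+1}},\qquad
\frac{S^a(\tau)}{S^0(\tau)}=r^\dagger\frac{X_a(\tau)}{X_{m+1}(\tau)} .
\end{align*}
In polar coordinates these are the gauges which KTT exhibit as solutions of a partial differential equation.

The sphere also shows why Theorem \ref{thm:flat} is local.
There $\theta$ and $\eta$ are both constant multiples of $\xi$, so $\nabla$ is the Levi-Civita connection of the unit sphere and $Q$ is its metric.
For a flattening gauge, $y=1/\nu$ satisfies $y''+y=0$ along great circles, and cannot stay positive on a whole circle.
Thus the sphere with one point removed has no global flattening gauge, although it is homeomorphic to $\mathbb R^m$ and its Weyl-Schouten tensors vanish.

\subsection{Wiener-Poisson model}

Let $X_1$ be a Wiener process with drift $\eta_1$, and let $X_2,X_3$ be Poisson processes with rates $\eta_2,\eta_3$, all independent.
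The constraint $\eta_1^2/2+\eta_2+\eta_3=1$ defines a level surface of $\psi$, with coordinates $u=(\eta_1,\eta_2)$.
Contract $\nabla_a\partial_b\eta_i+Q_{ab}\eta_i=0$ with the vector $(\eta_1,1,1)$, which annihilates $\partial_c\eta$.
This gives
\begin{align*}
R_{ab}=Q_{ab}=\frac{\delta_a^1\delta_b^1}{1+\eta_1^2/2}.
\end{align*}
The Ricci tensor has rank one, so it is not a multiple of $g_{ab}$ and the curvature is not constant.
Theorem \ref{thm:main} applies to this model, whereas Theorem 6.1 of KTT does not.

\subsection{Normal model}

Take independent $N(u,I_m)$ observations, $\nu=1$, $\bar u=u$ and an even $K\ge4$.
Let $\tau$ equal $K/2$ or $3K/2$ with probability $1/(2K)$ each, and $K$ otherwise.
The choice can be made from the difference of the first two observations, whose law is free of $u$ and which is independent of $X(t)$ for $t\ge2$.
Then $E_u[\tau]=K$, the variance of $\tau$ is $K/4$, and $\varepsilon=\tau-K$ has mean zero and tends to zero in probability.
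Nevertheless, $K$ times the covariance of the sample mean is
\begin{align*}
K\,E_u[1/\tau]\,I_m=\Big(1+\frac1{3K}\Big)I_m .
\end{align*}
So the remainder $O(K^{-2})$ requires more than $\varepsilon=O_p(1)$.

\section{Discussion}

Both proofs express the flat coordinates as ratios of $m+1$ functions.
On a general statistical manifold these functions are found by integration, and the Weyl-Schouten tensors are the obstruction.
In an umbilic family they are the expectations of $m+1$ linear statistics, and the estimator is obtained by replacing expectations with observed values.

Like KTT, we have assumed rather than constructed a rule with $E_u[\tau]=K\nu(u)$.
The proof uses (\ref{eq:rule}) only through $E_u[\tau]<\infty$, $\|\rho\|_6=O(1)$ and $E_u[\rho]=0$.
It therefore covers first passage of $S^0$ to the level $K$ when there is no overshoot, such as stopping at the $K$-th event of $X_2$ in Section 6.2.

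Exact calibration can also be relaxed.
Suppose only that $\beta=E_u[\tau]/\nu-K$ and its first two derivatives are $O(1)$.
The same three differentiations give $E_u[Z^aZ^b]=(K+\beta)\bar g^{ab}$ and $E_u[\rho Z^aZ^b]=K\beta\bar g^{ab}+O(1)$.
Hence $E_u[\Delta^a\Delta^b]=(K-\beta)\bar g^{ab}/K^2+O(K^{-3})$, and (\ref{eq:main}) holds with $E_u[\tau]$ in place of $K\nu$.

\end{document}
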